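\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bm}{\boldsymbol}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\def\proof{{\noindent\bf Proof.}\quad}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\X{{\bm X}}
\def\U{{\bm U}}
\def\va{{\bm a}}
\def\vb{{\bm b}}
\def\ve{{\bm e}}
\def\vg{{\bm g}}
\def\vx{{\bm x}}
\def\vy{{\bm y}}
\def\eps{{\bm\varepsilon}}
\def\I{{\bf I}}
\def\G{{\bf G}}
\def\bH{{\bf H}}
\def\K{{\bf K}}
\def\M{{\bf M}}
\def\N{{\bf N}}
\def\bP{{\bf P}}
\def\bms{{\bf\Sigma}}
\def\bfo{{\bf\Omega}}
\def\bfx{{\bf\Xi}}
\def\bfp{{\bf\Psi}}

\title{\bf Monotonicity and Eigenvalue Gaps of the Spatial-Rank Covariance Matrix
under Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
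The Spearman's rho-type test of sphericity and spatial-rank principal components
both replace the scatter matrix $\bms$ by the spatial-rank covariance matrix
$\bfo$. We ask whether this replacement can merge or reorder eigenvalues. It
cannot, for any elliptical distribution in dimension $p\ge2$ with positive
definite scatter and no atom at its center. We show that
$\bms^{-1/2}\bfo\bms^{-1/2}$ is strictly decreasing in $\bms$, both in the
Loewner order and in the trace inner product. Consequently $\bfo$ keeps the
order of the eigenvalues, shrinks their ratios, and determines the shape once
the radial law is given. After normalizing traces, it retains at least $1/144$
of every eigenvalue gap, whatever the dimension and the radial law. The
Spearman, Kendall and John measures of non-sphericity therefore agree up to
absolute constants, and their ratios tend to one when
$\tr(\bms^2)/\tr^2(\bms)\to0$. This yields a Spearman-type test whose
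consistency requires no relation between dimension and sample size.

\vspace{0.2cm}
\noindent{\bf Key words}: Eigenvalue gap; Elliptical distribution; Kendall's tau
matrix; Loewner order; Random triangle; Spatial rank; Sphericity test.
\end{abstract}

\section{Introduction}

Consider independent observations
\begin{align}\label{model}
\X_i=\bm\theta+\bms^{1/2}\eps_i,\qquad i=1,\ldots,n,
\end{align}
in $\mathbb R^p$, where $p\ge2$, $\bms$ is positive definite, and the $\eps_i$
have a common spherical distribution with $P(\eps_i=\bm0)=0$. We call the law of
$\|\eps_i\|$ the radial law. No density or moment is assumed. Put
$U(\vx)=\vx/\|\vx\|$, with $U(\bm0)=\bm0$, and $\U_{ij}=U(\X_i-\X_j)$. The
spatial rank of $\X_1$ is $E(\U_{12}|\X_1)$. Its covariance matrix and the
Kendall's tau matrix are
\begin{align*}
\bfo=E(\U_{12}\U_{13}^T),\qquad \bfx=E(\U_{12}\U_{12}^T).
\end{align*}
Several tests of the hypothesis $H_0:\bms\propto\I_p$ estimate
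\begin{align*}
\Delta(\M)=\frac{p\,\tr(\M^2)}{\tr^2(\M)}-1
\end{align*}
for some matrix $\M$. John (1971) uses $\M=\bms$. The Spearman's rho-type and
Kendall's tau-type tests use $\bfo$ and $\bfx$. They were studied by Sirki\"a et
al. (2009) for fixed $p$, and by Feng (2015) in high dimensions through
expansions around the null hypothesis. Such expansions leave a basic question
open. Can $\bfo$ be proportional to the identity when $\bms$ is not? More
generally, can $\bfo$ merge or reorder the eigenvalues of $\bms$?

For the Kendall matrix the answer is known. Under (\ref{model}), $\bfx$ equals
the spatial sign covariance matrix. Its eigenvalues are ordered like those of
$\bms$, have smaller ratios, and determine the shape; see D\"urre, Tyler and
Vogel (2016). Han and Liu (2018) base a high dimensional principal component
analysis on $\bfx$, and Feng (2026) gives a recent account of these methods. The
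theory rests on the fact that $\bfx$ is an average over one uniformly
distributed direction, so that the radial law drops out. Up to a scalar, the
same holds for the Gini covariance matrix (Dang, Sang and Weatherall 2016).

Much less is known about $\bfo$. Marden (1999) and Visuri, Koivunen and Oja
(2000) use the fact that eigenvectors of $\bms$ are eigenvectors of $\bfo$. This
follows from symmetry, and it does not say which eigenvector comes first. To
estimate scatter, Visuri et al. (2000) and Yu, Dang and Chen (2015) discard the
eigenvalues of $\bfo$ and estimate scales from projections of the data. We know
of no earlier proof that $\bfo$ preserves the order, or that $\Delta(\bfo)=0$
forces sphericity. There are two obstacles. The matrix $\bfo$ involves two
dependent directions, and the law of their angle depends on the radial law.
Moreover, the contribution of an obtuse angle has the wrong sign.

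We answer the question for the whole model (\ref{model}). Three observations
form a triangle, and we add the contributions of its three vertices after
rotating it in its own plane. For every triangle, the sum is a decreasing matrix
function of the scatter. This gives the counterparts for $\bfo$ of the three
properties of $\bfx$ listed above. It also gives a lower bound on all eigenvalue
gaps that is uniform in the dimension, the scatter and the radial law.

\section{The spatial-rank covariance matrix}

Model (\ref{model}) is assumed throughout. The letter $C$ denotes absolute
constants, and $\preceq$ is the Loewner order.

\subsection{Monotonicity and eigenvalues}

Fix the radial law, and write $\va=U(\eps_1-\eps_2)$ and $\vb=U(\eps_1-\eps_3)$.
Define
\begin{align}\label{psi}
\bfp(\bms)=\bms^{-1/2}\bfo\,\bms^{-1/2}
=E\left\{\frac{\va\vb^T}{(\va^T\bms\va)^{1/2}(\vb^T\bms\vb)^{1/2}}\right\}.
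\end{align}

\begin{thm}\label{t1}
Let $\bms_1\ne\bms_2$ be positive definite.
\begin{itemize}
\item[(i)] If $\bms_1\preceq\bms_2$, then $\bfp(\bms_1)-\bfp(\bms_2)$ is
positive definite.
\item[(ii)] In all cases,
$\tr\{(\bfp(\bms_1)-\bfp(\bms_2))(\bms_1-\bms_2)\}<0$.
\end{itemize}
\end{thm}

Part (i) implies that raising one eigenvalue of $\bms$ lowers all the other
eigenvalues of $\bfo$. Part (ii) controls their ratios. These facts, with a
quantitative form of (i), lead to the next result.

\begin{thm}\label{t2}
Let $\bms={\bf O}\,\diag(\lambda_1,\ldots,\lambda_p){\bf O}^T$ with ${\bf O}$
orthogonal. Then $\bfo={\bf O}\,\diag(\omega_1,\ldots,\omega_p){\bf O}^T$, where
all $\omega_i>0$, $1/3<\tr(\bfo)\le1/2$, and $\omega_i=\omega_j$ if
$\lambda_i=\lambda_j$. Furthermore:
\begin{itemize}
\item[(i)] If $\lambda_i>\lambda_j$, then
\begin{align*}
1<\frac{\omega_i}{\omega_j}<\frac{\lambda_i}{\lambda_j}
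\qquad\text{and}\qquad
\omega_i-\omega_j\ \ge\ \frac1{288}\,\frac{\lambda_i-\lambda_j}{\tr(\bms)} .
\end{align*}
\item[(ii)] For each fixed radial law, $\bms\mapsto\bfo/\tr(\bfo)$ is a
bijection of the set of positive definite matrices of trace one onto itself.
\end{itemize}
\end{thm}

In particular, the leading eigenspaces of $\bfo$ are those of $\bms$, so
spatial-rank principal components are Fisher consistent together with their
order.

\subsection{Comparison with the Kendall and John measures}

The three measures of non-sphericity can now be compared under every
alternative.

\begin{coro}\label{c1}
For every $p\ge2$, every $\bms$ and every radial law,
\begin{align*}
144^{-2}\Delta(\bms)\le\Delta(\bfo)\le\Delta(\bms),\qquad
144^{-2}\Delta(\bfx)\le\Delta(\bfo)\le81\,\Delta(\bfx).
\end{align*}
\end{coro}

For fixed $p$, the sample matrix
$\bfo_n=n^{-3}\sum_{i,j,k}\U_{ij}\U_{ik}^T$ converges to $\bfo$ almost surely.
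By Corollary \ref{c1}, the classical Spearman statistic $n\Delta(\bfo_n)$
therefore diverges under every fixed alternative in (\ref{model}).

When no eigenvalue dominates the trace, the constants can be replaced by factors
close to one. Put $\beta=\tr(\bms^2)/\tr^2(\bms)$.

\begin{thm}\label{t3}
If $\beta\le1/324$ and $\lambda_i\ne\lambda_j$, then
\begin{align*}
\left|\frac{(\omega_i-\omega_j)/\tr(\bfo)}{(\lambda_i-\lambda_j)/\tr(\bms)}-1\right|
\le C\sqrt\beta ,
\end{align*}
and the same bound holds for the eigenvalues of $\bfx$. Hence, for
$\bms\not\propto\I_p$, both $\Delta(\bfo)/\Delta(\bms)$ and
$\Delta(\bfx)/\Delta(\bms)$ tend to one as $\beta\to0$, uniformly in the radial
law.
\end{thm}

This is a population version of the equivalence between the two rank tests
discussed by Feng (2015). Since $\beta=\{1+\Delta(\bms)\}/p$, it covers all
alternatives with $p\to\infty$ and $\Delta(\bms)=o(p)$. The expansions in that
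paper assume $\Delta(\bms)=O(1/n)$.

\subsection{A Spearman-type test in arbitrary dimension}

Let $n\ge6$ and $m=\lfloor n/3\rfloor$. As in Feng (2015), we remove bias by
summing over distinct indices only. We treat $\tr(\bfo)$ as unknown, for the
reason given in Example (I) below. Define
\begin{align*}
\G_{ijk}&=\tfrac12(\U_{ij}\U_{ik}^T+\U_{ik}\U_{ij}^T)-p^{-1}(\U_{ij}^T\U_{ik})\I_p,\\
T_n&=\frac{p\,(n-6)!}{n!}\sum_{i_1,\ldots,i_6\ \mathrm{distinct}}
\tr(\G_{i_1i_2i_3}\G_{i_4i_5i_6}).
\end{align*}

\begin{thm}\label{t4}
Write $\Delta=\Delta(\bms)$. Then
\begin{align*}
288^{-2}\Delta\le E(T_n)\le\frac\Delta4,\qquad
\var(T_n)\le C\left\{\frac{\Delta(1+\Delta)}n+\frac{(1+\Delta)^2}{n^2}\right\}.
\end{align*}
Under $H_0$, $\var(T_n)\le16/(m-1)^2$.
\end{thm}

\begin{coro}\label{c2}
Fix $\alpha\in(0,1)$. The test that rejects when $(m-1)T_n>4/\sqrt\alpha$ has
level at most $\alpha$. Its power tends to one if $n\to\infty$ and
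$n\Delta(\bms)\to\infty$. Here $p\ge2$, $\bm\theta$, $\bms$ and the radial law
may all depend on $n$.
\end{coro}

\section{Examples}

Three examples show the role of the radial law and the limits of the results.
Write $\tau_F=E(\va^T\vb)$ for the value of $\tr(\bfo)$ under $H_0$.

\begin{itemize}
\item[(I)] {\it Normal scale mixtures.} Let $\eps_i=r_i\vg_i$, where
$\vg_i\sim N(\bm0,\I_p)$ and the independent factor $r_i>0$ has a fixed law. As
$p\to\infty$, the sides of the triangle $\eps_1\eps_2\eps_3$, divided by
$\sqrt p$, converge to $(r_i^2+r_j^2)^{1/2}$. Now $3\tau_F$ is the expected sum
of the cosines of its angles, and this sum is below $3/2$ unless the triangle is
equilateral. Thus $\lim_p\tau_F<1/2$ unless $r_i$ is constant. The limit $1/2$
stated in Lemma 1 of Feng (2015) therefore needs a condition on the radial law;
it fails for the multivariate $t$ with fixed degrees of freedom. We do not use
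that lemma.

\item[(II)] {\it Nearly singular scatter.} Let $p=2$ and
$\bms=\diag(1,\lambda)$ with $\lambda\to0$, and let $\eps_i$ be uniform on the
unit disc. The small eigenvalue of $\bfx$ is $\sqrt\lambda/(1+\sqrt\lambda)$
(D\"urre, Vogel and Fried 2015). The first coordinate $Y$ of $\eps_2$ has a
bounded density. The second coordinate of the spatial rank is thus bounded in
absolute value by
\[
\sup_xE\min\{1,2\sqrt\lambda/|x-Y|\}=O\{\sqrt\lambda\log(1/\lambda)\},
\]
and $\omega_2=O\{\lambda\log^2(1/\lambda)\}$. So $\bfo$ is not bounded below by
any fixed positive multiple of $\bfx$. The comparison with $\bfx$ in Corollary
\ref{c1} does not hold eigenvalue by eigenvalue.

\item[(III)] {\it Nearly spherical scatter.} As $\bms\to\I_p$, formulas
(\ref{gap}) and (\ref{dij}) below give
\[
\frac{\omega_i-\omega_j}{(\lambda_i-\lambda_j)/\tr(\bms)}\to
\frac{p\,\tau_F}{p+2}<\frac12 .
\]
In every dimension, the gap bound of Theorem \ref{t2} is therefore attained up
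to an absolute constant.
\end{itemize}

\section{Discussion}

The spatial-rank covariance matrix depends on the radial law, but the order of
its eigenvalues and the lower bound on their gaps do not. The proof of Theorem
\ref{t1} uses only that $\eps_1,\eps_2,\eps_3$ are exchangeable, jointly
orthogonally invariant and not collinear.

We have not optimized the constant $1/288$. Inverting the map in Theorem
\ref{t2}(ii) requires the radial law. The test in Corollary \ref{c2} is
calibrated by Chebyshev's inequality, and we make no claim about its efficiency.

\section{Appendix}

\noindent{\bf Appendix A: Some useful Lemmas}

\vspace{0.2cm}
Let $\phi_1\le\phi_2\le\phi_3$ be the angles of a nondegenerate triangle. For a
scalar or matrix function $f$ on $(0,\pi)$, write
$[f]=f(\phi_1)+f(\phi_2)+f(\phi_3)$. We use the classical facts
\begin{align}\label{euler}
1<[\cos\phi]\le3/2,\qquad [\cos^2\phi]=1-2\cos\phi_1\cos\phi_2\cos\phi_3 .
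\end{align}

\begin{lemma}\label{l1}
(i) Suppose that $f(\pi-\phi)=-f(\phi)$, that $f\ge0$ on $(0,\pi/2)$, and that
either $f(\phi)$ or $f(\phi)/\sin2\phi$ is nonincreasing on $(0,\pi/2)$. Then
$[f]\ge0$.

(ii) $[\cos^3\phi]\ge1/3$ and $[2\cos\phi-\cos^3\phi]\ge1/2$.
\end{lemma}
\proof (i) This is clear if $\phi_3\le\pi/2$. Otherwise
$\sigma=\phi_1+\phi_2<\pi/2$ and $[f]=f(\phi_1)+f(\phi_2)-f(\sigma)$. In the
first case $f(\phi_2)\ge f(\sigma)$. In the second,
$f(\phi_l)\ge f(\sigma)\sin2\phi_l/\sin2\sigma$ for $l=1,2$, and
$\sin2\phi_1+\sin2\phi_2\ge\sin2\sigma$.

(ii) For an obtuse triangle, $[\cos^3\phi]\ge\cos^3\phi_1\ge2^{-3/2}$. Otherwise
the cosines are nonnegative and have product at most $1/8$. Then
$[\cos^2\phi]\ge3/4$, and the power mean inequality gives $[\cos^3\phi]\ge3/8$.
Finally, $2\cos\phi-\cos^3\phi=(5\cos\phi-\cos3\phi)/4$, whose sum is at least
$(5-3)/4$. \hfill$\Box$

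\vspace{0.3cm}
Angle brackets denote the average over an angle that is uniform on $[0,2\pi)$.
Let $\ve_\pm=(\cos(t\pm\phi/2),\sin(t\pm\phi/2))^T$. For a positive definite
$2\times2$ matrix $\M$, define the average over $t$
\begin{align*}
\K_\phi(\M)=\av{\frac{\ve_+\ve_-^T+\ve_-\ve_+^T}
{2(\ve_+^T\M\ve_+)^{1/2}(\ve_-^T\M\ve_-)^{1/2}}} .
\end{align*}
This function of $\M$ is smooth, orthogonally equivariant and homogeneous of
degree $-1$. Let $\dot\K_\phi(\M;\N)$ be its derivative in the symmetric
direction $\N$.

Put $c=\cos\phi$ and $s=\sin\phi$. For $|k|<1$ set
\begin{align*}
A=1-k^2c^2,\qquad B=1-k^2,\qquad \rho^2=1-s^2\cos^2\gamma,\\
S=(1-k^2\rho^2)^{1/2}=(A\cos^2\gamma+B\sin^2\gamma)^{1/2}.
\end{align*}
Note that $S^2\le A\le1$ and
\begin{align}\label{AB}
k^2s^2\sin^2\gamma=A-S^2,\qquad k^2s^2\cos^2\gamma=S^2-B .
\end{align}
Define the following averages over $\gamma$:
\begin{align*}
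L=\av{\frac1S},\quad J=\av{\frac1{S(1+S)}},\quad
u=\av{\frac{\cos^2\gamma}{S^3}},\quad w=\av{\frac{\sin^2\gamma}{S^3}},\quad
W=u+w.
\end{align*}
Finally, let $f_\pm=c(J\pm ks^2u)$, and let $\bP$ be the symmetric matrix with
entries
\begin{align*}
P_{11}=2(1-k)cW-f_-,\qquad P_{22}=2(1+k)cW-f_+,\qquad P_{12}=f_++f_-=2cJ .
\end{align*}
Both $f_\pm$ and $\bP$ change sign when $\phi$ is replaced by $\pi-\phi$.

\begin{lemma}\label{l2}
Let $\M=\diag(1+k,1-k)$ with $0\le k<1$. If $\N$ has diagonal entries $n_1,n_2$
and off-diagonal entry $n_3$, then
\begin{align*}
-4\dot\K_\phi(\M;\N)=
\begin{pmatrix}P_{11}n_1+f_-n_2&P_{12}n_3\\
P_{12}n_3&f_+n_1+P_{22}n_2\end{pmatrix}.
\end{align*}
\end{lemma}
\proof We have $\ve_\pm^T\M\ve_\pm=1+kc\cos2t\mp ks\sin2t$. Apply the identity
$(x^2-y^2)^{-1/2}=\av{(x+y\sin\gamma)^{-1}}$, valid for $x>|y|$. It gives
\begin{align*}
(\ve_+^T\M\ve_+)^{-1/2}(\ve_-^T\M\ve_-)^{-1/2}
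=\av{\frac1{1+k\rho\cos(2t-t_0)}}_\gamma,
\end{align*}
where $\rho\cos t_0=c$ and $\rho\sin t_0=s\sin\gamma$. For fixed $\gamma$,
\begin{align*}
\av{\frac1{1+k\rho\cos(2t-t_0)}}_t=\frac1S,\qquad
\av{\frac{\cos2t}{1+k\rho\cos(2t-t_0)}}_t=-\frac{kc}{S(1+S)} .
\end{align*}
The matrix $(\ve_+\ve_-^T+\ve_-\ve_+^T)/2$ has diagonal entries
$(c\pm\cos2t)/2$. Its off-diagonal entry is odd in $t$ and contributes nothing
to $\K_\phi(\M)$. Hence $\K_\phi(\M)=\frac c2\diag(L-kJ,L+kJ)$. By equivariance
and homogeneity, if $\M_0$ is symmetric with eigenvalues $\pm\mu k$, then
\begin{align}\label{Kform}
\K_\phi(\mu\I_2+\M_0)=\frac c2\left(\frac L\mu\I_2-\frac J{\mu^2}\M_0\right).
\end{align}

Let primes denote derivatives in $k$. Since $(1/S)'=k\rho^2S^{-3}$ and
$k^2/\{S(1+S)\}=(1/S-1)/\rho^2$, we obtain
\begin{align}\label{kder}
L'=k(W-s^2u),\qquad L+kL'=W,\qquad (k^2J)'=kW .
\end{align}
For $F=c(L-kJ)$ these identities give
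\[
F=(1-k^2)cW-kf_-,\qquad F'=f_--(1-k)cW .
\]

Suppose that $k>0$, and move $\M$ in the direction $\N$. Then $\mu$ and $k$
change at the rates $(n_1+n_2)/2$ and $\{(1-k)n_1-(1+k)n_2\}/2$. To first order,
the $(1,1)$ entry of (\ref{Kform}) is $F/(2\mu)$. Its derivative times $-4$ is
\[
\{F-(1-k)F'\}n_1+\{F+(1+k)F'\}n_2=P_{11}n_1+f_-n_2 .
\]
The $(2,2)$ entry follows by changing $k$ to $-k$ and exchanging $n_1$ and
$n_2$. The off-diagonal entry of (\ref{Kform}) has derivative $-cJn_3/2$. The
case $k=0$ follows by continuity. \hfill$\Box$

\begin{lemma}\label{l3}
Fix $0\le k<1$, and regard $f_-$ and $\bP$ as functions of $c\in[0,1)$. Then
\[
\partial_cf_-\ge c^2/2,\qquad \partial_c\bP\succeq\I_2/24 .
\]
\end{lemma}
\proof {\it Step 1: two identities.} Put $z=\av{\cos^2\gamma\,S^{-5}}$. The
$\gamma$-derivatives of $\sin\gamma\cos\gamma\,S^{-1}$ and
$\sin\gamma\cos\gamma\,S^{-3}$ have average zero. With (\ref{AB}), this gives
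\begin{align}\label{parts}
Bw=\av{\frac{\cos^2\gamma}S},\qquad
w-u=3k^2s^2\av{\frac{\sin^2\gamma\cos^2\gamma}{S^5}}=3(Az-u).
\end{align}
In particular,
\begin{align}\label{basic}
w\ge u\ge\frac12,\qquad Bw\ge\frac1{2\sqrt A}\ge\frac12,\qquad 3Az=2u+w .
\end{align}
Write
\[
q=B/A,\qquad h=u+2w,\qquad h_*=2u+w,\qquad v=3c^2Bz=c^2qh_* .
\]
Then $0<q\le1$, $h\ge1/B$ and $c^2/2\le c^2qw\le v\le h_*\le h$.

{\it Step 2: derivatives in $c$.} We have
$\partial_cS^{-3}=3k^2c\cos^2\gamma\,S^{-5}$. By (\ref{AB}) and (\ref{basic}),
\begin{align*}
\partial_c(cW)&=W+3k^2c^2z=W+k^2v/B=3z-u,\\
\partial_c(cs^2u)&=(1-3c^2)u+3c^2(u-Bz)=u-v .
\end{align*}
Also $(k^2u)'=2ku+3k(z-u)=k(3z-u)$. By (\ref{kder}), the functions
$k^2\partial_c(cJ)$ and $k^2u$ thus have the same derivative in $k$. Both vanish
at $k=0$, so $\partial_c(cJ)=u$. It follows that
\[
\partial_cf_\pm=u\pm k(u-v).
\]
Hence $\partial_cf_-=(1-k)u+kv\ge c^2/2$. Moreover $\partial_cP_{12}=2u$, and
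\begin{align*}
D_1&:=\partial_cP_{11}=\frac{1-k}{1+k}\{h+k(h-v)\}\ge\frac1{(1+k)^2}\ge\frac14,\\
D_2&:=\partial_cP_{22}=\frac{1+k}{1-k}\{h-k(h-v)\}\ge(1+k)h\ge1 .
\end{align*}

{\it Step 3: $D_1D_2\ge6u^2$.} We have $D_1D_2=h^2-k^2(h-v)^2$ and
$k^2=(1-q)/(1-qc^2)$. If $q<1$, then $k^2(h-v)^2$ is the value at $x=c^2$ of
\[
x\mapsto\frac{(1-q)(h-xqh_*)^2}{1-qx}.
\]
With the numbers $q,h,h_*$ held fixed, this function is convex on $[0,1]$. It is
therefore bounded by its larger endpoint value. Since $2h-qh_*\ge2h-h_*=3w$,
\begin{align}\label{ends}
D_1D_2\ge\min\{qh^2,\ qh_*(2h-qh_*)\}\ge\min\{qh^2,\ 3qh_*w\}.
\end{align}
If $q=1$, then $k=0$ and (\ref{ends}) is immediate.

Put $r=q^{1/4}$ and $\zeta=r^2w/u$. By the Cauchy--Schwarz inequality,
\[
Au+Bw=L\le\av{S^{-2}}^{1/2}=(AB)^{-1/4}=\frac1{r\sqrt A}.
\]
Together with $Bw\ge1/(2\sqrt A)$, this gives $Bw/(Au)\ge r/(2-r)$. Therefore
\[
\zeta\ge\frac1{r(2-r)}\ge1+(1-r)^2 .
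\]
The two terms on the right of (\ref{ends}) now satisfy
\begin{align*}
qh^2/u^2&=(r^2+2\zeta)^2\ge\{2+r^2+2(1-r)^2\}^2\ge(8/3)^2>6,\\
3qh_*w/u^2&=3(2r^2\zeta+\zeta^2)\ge3\{2r^2+1+2(1-r)^2\}\ge6 .
\end{align*}
This proves the claim of Step 3. It follows that
$2u\le\frac56(D_1D_2)^{1/2}$, and so
$\partial_c\bP\succeq\frac16\diag(D_1,D_2)\succeq\I_2/24$. \hfill$\Box$

\begin{lemma}\label{l4}
For every nondegenerate triangle, every positive definite $2\times2$ matrix
$\M$, all $\vx,\vy\in\mathbb R^2$ and every symmetric $\N\ne{\bf0}$,
\begin{align*}
-\vx^T[\dot\K_\phi(\M;\vy\vy^T)]\vx\ge\frac{\|\vx\|^2\|\vy\|^2}{24\,\tr^2(\M)},
\qquad -\tr\{\N[\dot\K_\phi(\M;\N)]\}>0 .
\end{align*}
\end{lemma}
\proof By equivariance and homogeneity we may take $\M=\diag(1+k,1-k)$ with
$0\le k<1$. By Lemma \ref{l3}, the function $f_--c^3/6$ and every quadratic form
in $\bP-c\I_2/24$ are nondecreasing in $c\in[0,1)$. They vanish at $c=0$. Lemma
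\ref{l1} and (\ref{euler}) give
\begin{align}\label{sum1}
[\bP]\succeq\I_2/24,\qquad [f_-]\ge1/18 .
\end{align}
We also get $J-ks^2u\ge c^2/6$ for $0<c<1$.

For $f_+$ we use the second case of Lemma \ref{l1}(i). On $0<\phi<\pi/2$, take
$s$ as the variable. Both $J$ and $u$ are nonincreasing in $s$, because $S$ is
nondecreasing in $s$. Hence
\begin{align*}
\partial_s\frac{f_+}{cs}=\partial_s\left(\frac Js+ksu\right)
\le-\frac{J-ks^2u}{s^2}\le-\frac{1-s^2}{6s^2}=\partial_s\frac{1+s^2}{6s}.
\end{align*}
So $\{f_+-c(1+s^2)/6\}/\sin2\phi$ is nonincreasing. It is nonnegative since
$J\ge1/2$. As $c(1+s^2)=2c-c^3$, Lemma \ref{l1} yields
\begin{align}\label{sum2}
[f_+]\ge1/12 .
\end{align}

Let $\bm\nu=(x_1y_1,x_2y_2)^T$. By Lemma \ref{l2}, (\ref{sum1}) and
(\ref{sum2}),
\[
-4\vx^T[\dot\K_\phi(\M;\vy\vy^T)]\vx
=\bm\nu^T[\bP]\bm\nu+[f_-]x_1^2y_2^2+[f_+]x_2^2y_1^2
\ge\frac{\|\vx\|^2\|\vy\|^2}{24}.
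\]
This is the first assertion, since $\tr^2(\M)=4$. Similarly, with
$\bm n=(n_1,n_2)^T$,
\[
-4\tr\{\N[\dot\K_\phi(\M;\N)]\}
=\tfrac12\bm n^T[\bP]\bm n+\tfrac12[P_{11}]n_1^2+\tfrac12[P_{22}]n_2^2
+2[f_++f_-]n_3^2>0 .
\]
\hfill$\Box$

\vspace{0.2cm}
Below, $\|\cdot\|_r$ is the $L^r$ norm of a random variable and $\|\cdot\|_F$ is
the Frobenius norm.

\begin{lemma}\label{l5}
Suppose that $\tr(\bms)=p$ and $\beta\le1/324$. Let $\va$ be uniform on the unit
sphere, $V=\va^T\bms\va$ and $\U=V^{-1/2}\bms^{1/2}\va$. Then
$\|V^{\pm1/2}-1\|_8\le C\sqrt\beta$. For every positive semidefinite $\N$,
\begin{align}\label{quad}
E(\U^T\N\U)^2\le Cp^{-2}\tr^2(\N\bms).
\end{align}
\end{lemma}
\proof Write $\va=\vg/\|\vg\|$ with $\vg\sim N(\bm0,\I_p)$, so that $\va$ and
$\|\vg\|$ are independent. For a traceless symmetric $\N_0$ and $2\le r\le16$,
the Jensen and Marcinkiewicz--Zygmund inequalities give
\begin{align}\label{mz}
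p\|\va^T\N_0\va\|_r\le\|\vg^T\N_0\vg\|_r\le C\|\N_0\|_F .
\end{align}
Thus $\|V-1\|_{16}\le C\sqrt\beta$. Next, $\lambda_i/p\le\sqrt\beta\le1/18$. By
concavity of the logarithm, for $x\ge0$,
\[
E\exp(-x\vg^T\bms\vg/p)=\prod_i(1+2x\lambda_i/p)^{-1/2}\le(1+x/9)^{-9}.
\]
Independence and Jensen's inequality now give
\[
EV^{-8}\le E(\vg^T\bms\vg/p)^{-8}\le\frac1{7!}\int_0^\infty x^7(1+x/9)^{-9}dx\le C .
\]
The first assertion follows from $|V^{1/2}-1|\le|V-1|$ and
$|V^{-1/2}-1|\le|V-1|V^{-1/2}$. For (\ref{quad}), put
$\N_1=\bms^{1/2}\N\bms^{1/2}$. By (\ref{mz}) and $\|\N_1\|_F\le\tr(\N_1)$, we
have $\|\va^T\N_1\va\|_4\le C\tr(\N_1)/p$. Combine this with
$\|V^{-1}\|_4\le C$. \hfill$\Box$

\vspace{0.5cm}
\noindent{\bf Appendix B: Proof of Theorems}

\vspace{0.2cm}
\noindent{\bf Proof of Theorem 1}\quad A line meets a sphere in at most two
points, so the triangle $\eps_1\eps_2\eps_3$ is almost surely nondegenerate. Let
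$\phi$ be its angle at $\eps_1$, which is the angle between $\va$ and $\vb$. Let
$\bH$ consist of the first two columns of a Haar orthogonal matrix, and let $t$
be uniform. Take $\bH$, $t$ and the triangle to be independent.

The law of $(\va,\vb)$ is orthogonally invariant, and the orthogonal group acts
transitively on pairs of unit vectors with a given angle. Hence $(\va,\vb)$ has
the law of $(\bH\ve_+,\bH\ve_-)$. Since $\bfp$ is symmetric,
$\bfp(\bms)=E\{\bH\K_\phi(\bH^T\bms\bH)\bH^T\}$. The angles at the three
vertices have the same law, so
\begin{align}\label{rep}
\bfp(\bms)=\tfrac13E\left\{\bH\,[\K_\phi(\bH^T\bms\bH)]\,\bH^T\right\}.
\end{align}
The integrand and its derivatives are bounded when $\bms$ ranges over a compact
set of positive definite matrices. We may therefore differentiate under the
expectation. For nonzero $\vx,\vy\in\mathbb R^p$, Lemma \ref{l4} gives
\begin{align}\label{key}
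-\vx^T\dot\bfp(\bms;\vy\vy^T)\vx\ge
\frac1{72}E\left\{\frac{\|\bH^T\vx\|^2\|\bH^T\vy\|^2}{\tr^2(\bH^T\bms\bH)}\right\}>0 .
\end{align}
To obtain (i), write $\bms_2-\bms_1$ as a sum of matrices $\vy\vy^T$ and
integrate along the segment from $\bms_1$ to $\bms_2$.

For symmetric $\N\ne{\bf0}$, the matrix $\bH^T\N\bH$ is nonzero with positive
probability. The second part of Lemma \ref{l4} and (\ref{rep}) give
$\tr\{\N\dot\bfp(\bms;\N)\}<0$. Taking $\N=\bms_2-\bms_1$ and integrating proves
(ii). \hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Theorem 2}\quad By equivariance we may take
${\bf O}=\I_p$. Changing signs of coordinates in (\ref{psi}) shows that
$\bfp=\diag(\psi_1,\ldots,\psi_p)$, so $\omega_i=\lambda_i\psi_i$. The map
$\lambda\mapsto\omega(\lambda)$ is homogeneous of degree zero and commutes with
permutations. In particular it preserves ties. Theorem \ref{t1}(i) shows that
$\bfp(\bms)/2=\bfp(\bms)-\bfp(2\bms)$ is positive definite, so $\omega_i>0$. The
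bounds on $\tr(\bfo)$ follow from (\ref{euler}) applied to the triangle
$\X_1\X_2\X_3$.

(i) Let $\lambda^*$ be $\lambda$ with entries $i$ and $j$ exchanged. Theorem
\ref{t1}(ii) for this pair reads $2(\psi_i-\psi_j)(\lambda_i-\lambda_j)<0$. This
is the inequality $\omega_i/\omega_j<\lambda_i/\lambda_j$.

For $l\ne i$ put $d_{il}=-\partial\psi_i/\partial\lambda_l$. Then
$\partial\omega_i/\partial\lambda_l=-\lambda_id_{il}$, and Euler's relation gives
$\partial\omega_i/\partial\lambda_i=\sum_{l\ne i}\lambda_ld_{il}$. Since
$\omega_j(\lambda)=\omega_i(\lambda^*)$,
\begin{align}\label{gap}
\frac{\omega_i-\omega_j}{\lambda_i-\lambda_j}
=\int_0^1\Big(\sum_{l\ne i}\lambda_ld_{il}+\lambda_id_{ij}\Big)
\Big|_{t\lambda+(1-t)\lambda^*}\,dt .
\end{align}
The coefficients of the $d$'s add up to $\tr(\bms)$, which is constant along the
segment. It thus suffices to show that $d_{12}\ge1/\{288\,\tr^2(\bms)\}$ for all
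$\lambda$.

Let $\eta_l$ be the squared length of row $l$ of $\bH$, and put
$Z=\sum_l\lambda_l\eta_l$. By (\ref{key}), $d_{12}\ge E(\eta_1\eta_2Z^{-2})/72$.
The $\eta_l$ are exchangeable and have sum 2. Each is distributed as
$a_1^2+a_2^2$, whose first three moments are $2/p$, $8/\{p(p+2)\}$ and
$48/\{p(p+2)(p+4)\}$. Therefore
\begin{align*}
E(\eta_1\eta_2)&=\frac{2E\eta_1-E\eta_1^2}{p-1}=\frac4{(p-1)(p+2)},\\
E(\eta_1^2\eta_2)&=\frac{2E\eta_1^2-E\eta_1^3}{p-1}
=\frac{16(p+1)}{(p-1)p(p+2)(p+4)} .
\end{align*}
We have $E(\eta_1\eta_2\eta_l)\le E(\eta_1^2\eta_2)$ for all $l$; for $l>2$ use
$2\eta_1\eta_l\le\eta_1^2+\eta_l^2$. Jensen's inequality with weight
$\eta_1\eta_2$ now gives
\[
E\frac{\eta_1\eta_2}{Z^2}\ge\frac{\{E(\eta_1\eta_2)\}^3}{\{E(\eta_1\eta_2Z)\}^2}
\ge\frac{p^2(p+4)^2}{4(p-1)(p+2)(p+1)^2\,\tr^2(\bms)}\ge\frac1{4\,\tr^2(\bms)} .
\]
This proves the gap bound, and with it $\omega_i>\omega_j$.

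(ii) For injectivity we compare at the largest eigenvalue ratio, as D\"urre et
al. (2016) do for spatial signs. Suppose that two scatter matrices have
proportional $\bfo$'s. By (i) and the preservation of ties, both have the same
eigenspaces as $\bfo$. We may thus take them diagonal, with diagonals $\lambda$
and $\tilde\lambda$. Suppose these are not proportional. Choose $i$ maximizing
$\tilde\lambda_i/\lambda_i$, and rescale $\tilde\lambda$ so that
$\tilde\lambda_i=\lambda_i$. Then $\tilde\lambda\le\lambda$ coordinatewise and
$\tilde\lambda\ne\lambda$. Theorem \ref{t1}(i) gives
$\omega_i(\tilde\lambda)>\omega_i(\lambda)$. Exchanging the two vectors gives an
index $j$ with $\omega_j(\tilde\lambda)<\omega_j(\lambda)$. This contradicts the
proportionality of the $\bfo$'s.

So $\lambda\mapsto\omega/\tr(\bfo)$ is a continuous injection of the open
simplex into itself. Its image is open by invariance of domain. If $\lambda$
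tends to a boundary point whose $i$th coordinate is zero, then
\[
\omega_i/\tr(\bfo)\le3E(\lambda_ia_i^2/\va^T\bms\va)\to0
\]
by the Cauchy--Schwarz inequality and dominated convergence. The image is
therefore also closed in the open simplex, and so equals it. Equivariance
completes the proof. \hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Theorem 3}\quad Take $\bms$ diagonal with trace $p$, and
put $V_a=\va^T\bms\va$ and $V_b=\vb^T\bms\vb$. Both $\va$ and $\vb$ are uniform
on the sphere, they are exchangeable, and $E(\vb|\va)=\tau_F\va$. For $l\ne i$,
differentiating (\ref{psi}) gives
\begin{align}\label{dij}
d_{il}=E(a_ib_ia_l^2V_a^{-3/2}V_b^{-1/2}),\qquad\text{while}\qquad
E(a_ib_ia_l^2)=\frac{\tau_F}{p(p+2)} .
\end{align}
By H\"older's inequality and Lemma \ref{l5}, $\|a_ib_ia_l^2\|_2\le Cp^{-2}$ and
$\|V_a^{-3/2}V_b^{-1/2}-1\|_2\le C\sqrt\beta$. Since $1/p\le\beta$, it follows
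that $|p^2d_{il}-\tau_F|\le C\sqrt\beta$. Along the segment in (\ref{gap}),
$\beta$ does not exceed its value at the endpoints. Hence
\[
\left|\frac{\omega_i-\omega_j}{(\lambda_i-\lambda_j)/p}-\tau_F\right|\le C\sqrt\beta .
\]
Next, $E(\va^T\bms\vb)=\tau_F$ and $|\va^T\bms\vb|\le(V_aV_b)^{1/2}$, so
\[
|\tr(\bfo)-\tau_F|\le E|1-(V_aV_b)^{1/2}|\le C\sqrt\beta .
\]
Dividing by $\tr(\bfo)>1/3$ proves the bound for $\bfo$. For $\bfx$, replace
$\vb$ by $\va$ and $\tau_F$ by 1; the derivation of (\ref{gap}) is unchanged.
The last assertion follows from the identity
\begin{align}\label{pairs}
\Delta(\M)=\sum_{i<j}(\mu_i-\mu_j)^2/\tr^2(\M),
\end{align}
where the $\mu_i$ are the eigenvalues of $\M$. \hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Theorem 4}\quad Normalize $\tr(\bms)=p$. Put
$\G=\G_{123}$, $\G'=\G_{456}$ and $\bfo_0=E(\G)=\bfo-p^{-1}\tr(\bfo)\I_p$. Then
\[
E(T_n)=p\|\bfo_0\|_F^2=\sum_{i<j}(\omega_i-\omega_j)^2=\tr^2(\bfo)\Delta(\bfo).
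\]
The lower bound on the mean follows from Theorem \ref{t2}(i) and (\ref{pairs}).
The upper bound follows from Corollary \ref{c1}, whose proof below does not use
the present theorem.

Following Hoeffding (1963), write $T_n$ as an average, over permutations of the
sample, of a U-statistic of order two in $m$ disjoint triples. Averaging does
not increase the variance, so
\begin{align}\label{var}
\var(T_n)\le p^2\left\{\frac4mE\,\tr^2(\G\bfo_0)
+\frac2{m(m-1)}E\,\tr^2(\G\G')\right\}.
\end{align}
Let $\U=\U_{12}$, $\U'=\U_{45}$ and $|\bfo_0|=(\bfo_0^2)^{1/2}$. We have
$\tr(\G\bfo_0)=\U_{12}^T\bfo_0\U_{13}$. Expanding $\tr(\G\G')$ as well, and
using the Cauchy--Schwarz inequality, we get
\[
E\,\tr^2(\G\bfo_0)\le E(\U^T|\bfo_0|\U)^2,\qquad
\|\tr(\G\G')\|_2\le\|\U^T\U'\|_4^2+1/p .
\]
If $\beta\le1/324$, then (\ref{quad}) gives
\[
E(\U^T|\bfo_0|\U)^2\le C\beta\|\bfo_0\|_F^2,\qquad
E(\U^T\U')^4\le C\beta^2 .
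\]
For the second bound, apply (\ref{quad}) first with $\N=\U'\U'^T$, conditionally
on $\U'$, and then with $\N=\bms$. If $\beta>1/324$, both bounds hold because
$\U$ and $\U'$ are unit vectors. Substitute them into (\ref{var}), and use
$p\beta=1+\Delta$ and $p\|\bfo_0\|_F^2\le\Delta/4$. This gives the general
variance bound.

Under $H_0$ we have $\bfo_0={\bf0}$ and $E(\U^T\U')^4=3/\{p(p+2)\}$. Then
(\ref{var}) is at most $2(\sqrt3+1)^2/\{m(m-1)\}\le16/(m-1)^2$. \hfill$\Box$

\vspace{0.5cm}
\noindent{\bf Appendix C: Proof of Corollaries}

\vspace{0.2cm}
\noindent{\bf Proof of Corollary 1}\quad Theorem \ref{t2}(i), $\tr(\bfo)\le1/2$
and (\ref{pairs}) give $\Delta(\bfo)\ge144^{-2}\Delta(\bms)$.

Arrange the $\lambda_i$ in decreasing order, and put
$x_i=\lambda_i/\tr(\bms)$ and $y_i=\omega_i/\tr(\bfo)$. By Theorem \ref{t2},
$y_i$ is nonincreasing and $y_i/x_i$ is nondecreasing. The differences $x_i-y_i$
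thus sum to zero and change sign at most once, from positive to negative. As
$x_i+y_i$ is nonincreasing, $\sum_i(x_i-y_i)(x_i+y_i)\ge0$. This is
$\Delta(\bfo)\le\Delta(\bms)$.

For $\bfx$, formula (\ref{gap}) holds with
$d_{il}=E\{g_i^2g_l^2/(\vg^T\bms\vg)^2\}$, where $\vg\sim N(\bm0,\I_p)$ and
$\bms$ is diagonal. Jensen's inequality with weight $g_i^2g_l^2$ gives
\[
d_{il}\ge\{\tr(\bms)+2\lambda_i+2\lambda_l\}^{-2}\ge\{3\,\tr(\bms)\}^{-2}.
\]
Hence $\Delta(\bfx)\ge\Delta(\bms)/81$. Proposition 2 of D\"urre et al. (2016)
states that the eigenvalues $\xi_i$ of $\bfx$ satisfy
$\xi_i/\xi_j\le\lambda_i/\lambda_j$ when $\lambda_i\ge\lambda_j>0$. The argument
of the previous paragraph then gives $\Delta(\bfx)\le\Delta(\bms)$. The second
pair of inequalities follows by combining these bounds. \hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Corollary 2}\quad Under $H_0$, $E(T_n)=0$, and the level
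follows from Theorem \ref{t4} and Chebyshev's inequality. If $n\to\infty$ and
$n\Delta\to\infty$, the critical value for $T_n$ is $O(1/n)=o\{E(T_n)\}$, and
\[
\frac{\var(T_n)}{\{E(T_n)\}^2}\le
C\left\{\frac{1+\Delta}{n\Delta}+\left(\frac{1+\Delta}{n\Delta}\right)^2\right\}\to0 .
\]
Chebyshev's inequality again gives the result. \hfill$\Box$

\vspace{1cm}
\noindent{\bf References}

\begin{description}
\item {\sc Dang, X., Sang, H.} and {\sc Weatherall, L.} (2016). Gini covariance
matrix and its affine equivariant version. arXiv:1610.07925.

\item {\sc D\"urre, A., Tyler, D. E.} and {\sc Vogel, D.} (2016). On the
eigenvalues of the spatial sign covariance matrix in more than two dimensions.
{\it Statist. Probab. Lett.} {\bf 111}, 80--85.

\item {\sc D\"urre, A., Vogel, D.} and {\sc Fried, R.} (2015). Spatial sign
correlation. {\it J. Multivar. Anal.} {\bf 135}, 89--105.

\item {\sc Feng, L.} (2015). High dimensional rank tests for sphericity.
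arXiv:1502.04558.

\item {\sc Feng, L.} (2026). High-dimensional data analysis for elliptically
symmetric distributions. arXiv:2604.13944.

\item {\sc Han, F.} and {\sc Liu, H.} (2018). ECA: high-dimensional elliptical
component analysis in non-Gaussian distributions. {\it J. Am. Statist. Assoc.}
{\bf 113}, 252--268.

\item {\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded
random variables. {\it J. Am. Statist. Assoc.} {\bf 58}, 13--30.

\item {\sc John, S.} (1971). Some optimal multivariate tests. {\it Biometrika}
{\bf 58}, 123--127.

\item {\sc Marden, J. I.} (1999). Some robust estimates of principal components.
{\it Statist. Probab. Lett.} {\bf 43}, 349--359.

\item {\sc Sirki\"a, S., Taskinen, S., Oja, H.} and {\sc Tyler, D. E.} (2009).
Tests and estimates of shape based on spatial signs and ranks. {\it J.
Nonparametr. Statist.} {\bf 21}, 155--176.

\item {\sc Visuri, S., Koivunen, V.} and {\sc Oja, H.} (2000). Sign and rank
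covariance matrices. {\it J. Statist. Plann. Inference} {\bf 91}, 557--575.

\item {\sc Yu, K., Dang, X.} and {\sc Chen, Y.} (2015). Robustness of the affine
equivariant scatter estimator based on the spatial rank covariance matrix.
{\it Comm. Statist. Theory Methods} {\bf 44}, 914--932.
\end{description}

\end{document}
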